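# Exact order of the superquadratic method for generalized equations near a manifold of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-degree Taylor method for generalized equations with an $\omega$-conditioned second derivative, in a setting where Aubin continuity fails. We assume that the set-valued part has a locally smooth graph, that the solutions form a nondegenerate finite-dimensional manifold, and that the quadratic model has cubic growth. One step then takes the distance $t$ to the solution set to $O(\omega(t)^2\,\omega(\omega(t)))$. For every concave modulus $\omega$, we construct an equation in $\mathbb R^{21}$ on which this bound is attained, up to constants, at every nearby point and by every nearby solution of the subproblem. For $\omega(t)=t^\theta$, local convergence under these assumptions is guaranteed exactly when $\theta>\sqrt2-1$, and the worst-case order is then $\theta(2+\theta)$. Planar minimization problems exhibit the same threshold.

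**AMS (MOS) Subject Classification Codes:** 47H04, 65K10, 49J53, 65H10

**Key Words:** Generalized equations, superquadratic method, $\omega$-condition, nonisolated solutions, Aubin continuity, Borsuk's theorem, lower bound.

## 1. Introduction

Generalized equations [14] put nonlinear systems, optimality conditions and variational inequalities in one format. Symmetry or redundancy often makes their solutions nonisolated.

Let $X$ and $Y$ be real Banach spaces. We write $\mathbb B_r(x)$ for a closed ball and $|\cdot|$ for a Euclidean norm. Given a twice Fréchet differentiable $f:X\to Y$ and a map $G:X\to2^Y$ with closed graph, consider the problem
$$0\in f(x)+G(x). \tag{1.1}$$
Its solution set is $S$. We fix $x^*\in S$ and put $d(x)=\operatorname{dist}(x,S)$. The method under study is
$$0\in A(x_{k+1},x_k)+G(x_{k+1}), \tag{1.2}$$
where $A=A_f$ and, for any twice differentiable map $u$,
$$A_u(y,x)=u(x)+\nabla u(x)(y-x)+\tfrac12\nabla^2u(x)(y-x)^2. \tag{1.3}$$

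Set $Q=A(\cdot,x^*)+G$. Assuming that $Q^{-1}$ is Aubin continuous at $(0,x^*)$, Geoffroy, Hilout and Piétrus [10] found a cubically convergent sequence satisfying (1.2) when $\nabla^2f$ is Lipschitz. The order $2+\theta$ was obtained under a $\theta$-Hölder condition in [11], and under a center-Hölder condition in [1]. Argyros and Hilout [2] kept Aubin continuity and allowed a general condition
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\,\omega(\|x-y\|),\qquad x,y\in V, \tag{1.4}$$
on a neighborhood $V$ of $x^*$. They obtained at least quadratic convergence for every $\omega$. More recently, Roubal and Valdman [15] proved the order $2+\theta$ for a Halley-type variant, again under metric regularity.

For a square system of equations, these regularity assumptions mean that $\nabla f(x^*)$ is invertible. Fast methods for singular, nonisolated solutions usually modify the subproblem. They regularize it [12, 13, 16] or truncate the Jacobian to a known rank [17]. Fischer's framework [9] assumes that the steps have length $O(d(x_k))$. Quadratic models at singular solutions were analyzed in [8], under a second-order condition that makes the solution isolated.

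Here we determine how much of the theory of [2] survives for the unmodified method (1.2) near a manifold of solutions. We take $\omega$ to be a *modulus*: a continuous, concave, nondecreasing function on $\mathbb R_+$ with $\omega(0)=0$ and $\omega(1)=1$. We assume that $\operatorname{gph}G$ is locally smooth and that the solution manifold is nondegenerate, as specified in Section 2. Aubin continuity then necessarily fails, and we replace it by
$$\|x-x^*\|^3\le M\operatorname{dist}(0,Q(x))\qquad\text{for $x$ near $x^*$}. \tag{1.5}$$
This is strong Hölder subregularity [5] of the model $Q$, with exponent $1/3$.

Under these assumptions the subproblem is solvable from every point near $x^*$, and all its nearby solutions satisfy
$$d(x_{k+1})\le C\,\Omega(d(x_k)),\qquad \Omega(t):=\omega(t)^2\,\omega(\omega(t)). \tag{1.6}$$
Our main construction shows that (1.6) cannot be improved for any modulus, even by choosing the starting point or the nearby solution of the subproblem. For $\omega(t)=t^\theta$ the outcome is as follows.

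| Hölder exponent | Worst case under our assumptions |
|---|---|
| $\theta=1$ | cubic convergence |
| $\sqrt3-1<\theta<1$ | order $\theta(2+\theta)>2$ |
| $\sqrt2-1<\theta\le\sqrt3-1$ | order $\theta(2+\theta)\in(1,2]$ |
| $0<\theta\le\sqrt2-1$ | $S$ repels all nearby points outside it |

One application is to $f=\nabla\phi$ and $G=\{0\}$, when the minimizers of $\phi:\mathbb R^n\to\mathbb R$ form a manifold along whose normal directions the Hessian is positive definite. Locally, this is equivalent to the Polyak–Łojasiewicz inequality [13]. Condition (1.5) then says that the manifold is curved in every tangent direction. It holds whenever the manifold lies on a sphere, as the orbits of orthogonal symmetry groups do.

Section 2 contains the auxiliary results and the assumptions. Section 3 contains the convergence theorem and the two lower bounds.

## 2. Background material and assumptions

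The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For a modulus, $\omega(t)/t$ is nonincreasing. Hence $\omega(t)\ge t$ on $[0,1]$, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

Solvability will come from Borsuk's theorem and the homotopy invariance of the degree, in the following form.

**Lemma 1.** (see [6, Chapter 1]) *Let $g$ and $T$ be continuous maps from a closed ball centered at $0$ in a finite-dimensional normed space into a normed space of the same dimension. If $T$ is odd and $\|g-T\|<\|T\|$ on the boundary, then $g$ has a zero in the ball.*

**Lemma 2.** *Let (1.4) hold on an open convex set $V$. For $x,\bar x,y\in V$ and $\rho=\|x-\bar x\|$,*
$$\|f(y)-A(y,x)\|\le\tfrac L2\|y-x\|^2\omega(\|y-x\|),$$
$$\|A(y,x)-A(y,\bar x)\|\le\tfrac L2\,\omega(\rho)(\rho+\|y-\bar x\|)^2.$$

*Proof.* The first bound is Taylor's formula. At $\bar x$, the quadratic map $A(\cdot,x)-A(\cdot,\bar x)$ has value, first derivative and second derivative bounded by $\frac L2\omega(\rho)\rho^2$, $L\omega(\rho)\rho$ and $L\omega(\rho)$. Expanding it at $\bar x$ gives the second bound. ⊠

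The next three lemmas are used only in the examples.

**Lemma 3.** *Let $D\subset\mathbb R^n$ be closed and nonempty, and let $\delta=\operatorname{dist}(\cdot,D)$. Suppose that $u$ vanishes on $D$, is $C^3$ off $D$, and satisfies $\|\nabla^ju\|\le C\omega(\delta)\delta^{2-j}$ off $D$ for $0\le j\le3$. Then $u$ is $C^2$, its first two derivatives vanish on $D$, and it satisfies (1.4) for some $L$.*

*Proof.* The bounds for $j\le2$ give the first two assertions. Let $t=|x-y|>0$. If $\delta(x)\le2t$, both $\nabla^2u(x)$ and $\nabla^2u(y)$ are $O(\omega(t))$. Otherwise $\delta\ge t$ on the segment $[x,y]$, so $\|\nabla^3u\|\le C\omega(t)/t$ there. ⊠

The following lacunary construction is a second-order version of Assouad's snowflake embedding [3]. The choice of scales is the usual discretization of a concave function in interpolation theory [4].

**Lemma 4.** *For every modulus $\omega$ there is a $C^2$ map $\Gamma:\mathbb R^4\to\mathbb R^{16}$ with $\Gamma(0)=0$ such that, for all $s$ and all $|h|\le1$,*
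$$\|\nabla^2\Gamma(s+h)-\nabla^2\Gamma(s)\|\le C\omega(|h|),\qquad |\Gamma(s+h)-A_\Gamma(s+h,s)|\ge c|h|^2\omega(|h|).$$

*Proof.* There is $c_0>0$ such that, for real $z$,
$$c_0z^2\min(1,|z|)\le|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le z^2\min(1,|z|). \tag{2.1}$$
For the lower bound, note that the middle expression vanishes only at $0$, and is asymptotic to $|z|^3/6$ at $0$ and to $z^2/2$ at infinity.

Fix $\beta\in(0,1)$ with $2\beta/(1-\beta)\le c_0/2$. Put $\ell_0=1$, and let $\ell_{k+1}$ be the largest $\ell\in(0,\ell_k]$ with
$$\omega(\ell)\le\beta\,\omega(\ell_k),\qquad \ell/\omega(\ell)\le\beta\,\ell_k/\omega(\ell_k). \tag{2.2}$$
If there is no such $\ell$, the sequence stops, and all later terms in the sums below are zero. Note that $\ell_{k+1}\le\beta^2\ell_k$.

Fix $t\in(0,1]$ and set $\mu_k=\omega(\ell_k)\min(1,t/\ell_k)\le\omega(t)$. Let $j$ be the last index with $\ell_j\ge t$, and put $\mu=\max(\mu_j,\mu_{j+1})$. By (2.2), $\mu_{j-i}\le\beta^i\mu_j$ and $\mu_{j+1+i}\le\beta^i\mu_{j+1}$. Therefore
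$$\sum_{k\ne j,j+1}\mu_k\le c_0\mu/2. \tag{2.3}$$

We claim that $\mu\ge\beta\omega(t)$. If $t/\omega(t)>\beta\ell_j/\omega(\ell_j)$, then $\mu_j>\beta\omega(t)$. Otherwise the second inequality in (2.2), with $k=j$, holds on all of $(0,t]$. Then $\ell_{j+1}$ exists and is smaller than $t$. Its maximality forces $\mu_{j+1}=\omega(\ell_{j+1})=\beta\omega(\ell_j)\ge\beta\omega(t)$.

For $\nu=0,1$ define the $C^2$ function
$$\psi_\nu(z)=\sum_{k\equiv\nu\ (\mathrm{mod}\ 2)}\omega(\ell_k)\,\ell_k^2\,e^{\mathrm iz/\ell_k}.$$
Over a step of length $t$, its second derivative changes by at most $2\sum_k\mu_k\le C\omega(t)$. By (2.1), the second-order Taylor remainder of the $k$-th term has absolute value between $c_0t^2\mu_k$ and $t^2\mu_k$.

Let $\nu$ be the parity of an index in $\{j,j+1\}$ at which $\mu$ is attained. By (2.3), the remainder of $\psi_\nu$ has absolute value at least $c_0t^2\mu/2\ge c\,t^2\omega(t)$. Now take
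$$\Gamma(s)=\big(\psi_\nu(s_i)-\psi_\nu(0)\big)_{\nu,i}\in\mathbb C^8=\mathbb R^{16},$$
and use a coordinate with $|h_i|\ge|h|/2$. ⊠

A periodic function cannot have a positive definite Hessian everywhere, but two periodic functions can share this task in any dimension. This is in the spirit of holonomic approximation [7]. We give a direct proof.

**Lemma 5.** *There are $\mathbb Z^n$-periodic $C^\infty$ functions $v_1,v_2$ on $\mathbb R^n$ with the following property. For each $s$ there is $i\in\{1,2\}$ such that*
$$A_{v_i}(s+h,s)\ge\tfrac14(1+|h|^2)\qquad\text{for all }h\in\mathbb R^n.$$

*Proof.* We work on the torus $\mathbb R^n/\mathbb Z^n$. Call a set *$\delta$-fine* if it is a finite union of pairwise disjoint compact pieces of diameter at most $\delta$.

Fix a coordinate $i$, with unit vector $\mathbf e_i$, and fix $\delta>0$. Take a smooth partition of unity $\chi_1,\dots,\chi_J$ whose supports have diameter at most $\delta$. Take disjoint closed arcs $I_1,\dots,I_J$ in $\mathbb R/\mathbb Z$, and smooth periodic functions $\varphi_j$ with $\varphi_j''=1$ off $I_j$. For a large integer $m$ put
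$$w_i(s)=m^{-2}\sum_j\chi_j(s)\varphi_j(ms_i).$$
The sets $\operatorname{supp}\chi_j\cap\{ms_i\in I_j\}$ are pairwise disjoint, so their union $E_i$ is $\delta$-fine. Off $E_i$ we have $\nabla^2w_i=\mathbf e_i\mathbf e_i^{\top}+O(1/m)$. Choose $m$ so that the error has norm at most $1/(2n)$.

The union of a $\delta$-fine set and a $\delta'$-fine set is $(\delta+2\delta')$-fine, provided that $\delta'$ is less than all distances between pieces of the first set. Indeed, each piece of the second set meets at most one piece of the first and can be attached to it. We may therefore construct $w_1,\dots,w_n$ in turn so that $E=\bigcup E_i$ is $\frac14$-fine.

The function $v_1=2\sum w_i$ satisfies $\nabla^2v_1\succeq I$ off $E$. Near each piece of $E$, let $v_2$ be half the squared distance to a point of that piece, and extend it by disjointly supported cutoffs. Then $\nabla^2v_2=I$ on $E$.

Finally, add constants so that $v_i\ge\frac14+|\nabla v_i|^2$. The result follows from $\nabla v_i\cdot h\ge-|\nabla v_i|^2-|h|^2/4$. ⊠

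Our assumptions on (1.1) are the following.

- $(\mathcal H0)$ There is a $C^3$ bi-Lipschitz map $(\xi,\eta)$ from an open neighborhood of $0$ in a Banach space $Z$ onto a neighborhood of $(x^*,-f(x^*))$ in $\operatorname{gph}G$. It sends $0$ to that point.
- $(\mathcal H1)$ Condition (1.4) holds with a modulus $\omega$ on an open convex neighborhood $V$ of $x^*$.
- $(\mathcal H2)$ For $F=f\circ\xi+\eta$, the operator $\nabla F(0)$ is Fredholm of index zero, with kernel $N\ne\{0\}$. Moreover, $F$ vanishes on a $C^1$ submanifold through $0$ of dimension $\dim N$.
- $(\mathcal H3)$ Condition (1.5) holds.

For $G=\{0\}$ one takes $\xi(z)=x^*+z$ and $\eta=0$. For square systems in $\mathbb R^n$, $(\mathcal H2)$ then says that $x^*$ is a nonisolated semiregular zero in the sense of [17]. Assumption $(\mathcal H0)$ also holds for the normal cone to a polyhedron under strict complementarity, since the graph is then locally affine.

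We now set up a Lyapunov–Schmidt reduction. Write $Z=N\oplus N'$ and $Y=R\oplus R'$, where $N'$ is closed and $R$ is the range of $\nabla F(0)$. Thus $\dim R'=\dim N$. Let $P$ be the projection onto $R'$ along $R$, and decompose $z=s+t$ with $s\in N$ and $t\in N'$.

For $q$ in the Banach space of continuous polynomial maps $X\to Y$ of degree at most two, put
$$\Phi(q,z)=q(\xi(z))+\eta(z).$$
This map is $C^3$, although $f$ need not be. The polynomial $q_x=A(\cdot,x)$ depends continuously on $x$, and we write $q^*=q_{x^*}$.

By the implicit function theorem, the equations $(I-P)\Phi(q,s+t)=0$ and $(I-P)F(s+t)=0$ have locally unique solutions $t=\tau(q,s)$ and $t=\gamma(s)$. These are of class $C^3$ and $C^2$ respectively, and $\nabla\gamma(0)=0$. For $q$ near $q^*$ and small $s,t$,
$$\|t-\tau(q,s)\|\le C\|(I-P)\Phi(q,s+t)\|,\qquad \|t-\gamma(s)\|\le C\|F(s+t)\|. \tag{2.4}$$

The manifold in $(\mathcal H2)$ has tangent space $N$, so it projects onto a neighborhood of $0$ in $N$. Hence $F(s+\gamma(s))=0$ for all small $s$, and the points $\xi(s+\gamma(s))$ describe $S$ near $x^*$. Define the $R'$-valued maps
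$$g(q,s)=\Phi(q,s+\tau(q,s)),\qquad T(h)=\tfrac16\nabla_s^3g(q^*,0)h^3.$$

**Lemma 6.** *Assume $(\mathcal H0)$–$(\mathcal H2)$.*

(a) *Let $\varepsilon>0$. For all sufficiently small $s,\bar s\in N$, with $\bar x=\xi(\bar s+\gamma(\bar s))$ and $h=s-\bar s$,*
$$\|g(q_{\bar x},s)-T(h)\|\le\varepsilon\|h\|^3,\qquad \|\nabla_sg(q_{\bar x},s)-\nabla T(h)\|\le\varepsilon\|h\|^2, \tag{2.5}$$
$$\|\tau(q_{\bar x},s)-A_\gamma(s,\bar s)\|\le C\|h\|^3. \tag{2.6}$$

(b) *The map $Q^{-1}$ is not Aubin continuous at $(0,x^*)$.*

(c) *Assumption $(\mathcal H3)$ holds if and only if $T(h)\ne0$ for all $h\in N\setminus\{0\}$.*

*Proof.* (a) We have
$$\Phi(q_{\bar x},s+\gamma(s))=(q_{\bar x}-f)\big(\xi(s+\gamma(s))\big)=o(\|h\|^2).$$
By (2.4), both $\tau(q_{\bar x},s)-\gamma(s)$ and $g(q_{\bar x},s)$ are $o(\|h\|^2)$. Their derivatives in $s$ of orders $0,1,2$ therefore vanish at $\bar s$. Taylor's formula gives (2.5) and (2.6), because the third derivatives of $g$ and $\tau$ are continuous at $(q^*,0)$.

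For the other parts, let $x-x^*$ and $v$ be small. Then $v\in Q(x)$ means that $x=\xi(z)$ and $v=\Phi(q^*,z)$ for a small $z=s+t$. The bi-Lipschitz property gives
$$\|s\|\le C\|z\|\le C(\|x-x^*\|+\|v\|). \tag{2.7}$$

(b) For small $v\in R'\setminus\{0\}$, Aubin continuity would give $x\in Q^{-1}(v)$ with $\|x-x^*\|\le C\|v\|$. Then $v=g(q^*,s)$. By (2.5) and (2.7), $\|v\|\le C\|s\|^3\le C\|v\|^3$, which is impossible.

(c) Assume $(\mathcal H3)$, and apply it together with (2.7) at $z=s+\tau(q^*,s)$. We get $\|s\|^3\le C\|g(q^*,s)\|$ for small $s$, so $T$ has no nonzero root.

Conversely, if $T$ has no nonzero root, this last inequality follows from (2.5). For a small $v\in Q(x)$, (2.4) gives $\|t-\tau(q^*,s)\|\le C\|v\|$, and hence $\|g(q^*,s)\|\le C\|v\|$. Thus
$$\|x-x^*\|\le C(\|s\|+\|v\|)\le C\|v\|^{1/3}.$$
When $v$ is not small, this inequality is trivial. ⊠

**Remark 7.** Let $G=\{0\}$ and $f=\nabla\phi$ on $\mathbb R^n$, and let $x^*$ be a local minimizer of $\phi$ at which $(\mathcal H1)$ and $(\mathcal H2)$ hold. Use orthogonal splittings. Then $H=\nabla^2\phi(x^*)$ is positive definite on $N^\perp$, and $b(h)=\nabla^2\gamma(0)h^2\in N^\perp$ is the second fundamental form of $S$.

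Differentiating $f(x^*+s+\gamma(s))=0$ twice gives $Hb(h)=-\nabla^2f(x^*)h^2$. Also $g(q^*,s)=\frac12P\nabla^2f(x^*)(s+\tau(q^*,s))^2$. By (2.6) and the symmetry of $\nabla^3\phi$,
$$T(h)=\tfrac12P\nabla^2f(x^*)(h,b(h)),\qquad \langle T(h),h\rangle=-\tfrac12\langle Hb(h),b(h)\rangle. \tag{2.8}$$
So $(\mathcal H3)$ holds exactly when $b(h)\neq0$ for all $h\ne0$. If $S$ lies locally on a sphere with center $a$, this follows from $\langle b(h),x^*-a\rangle=-|h|^2$.

## 3. Convergence analysis

The nearby solutions of the subproblem form the set
$$\Sigma_r(x)=\{y\in\mathbb B_r(x^*):\ 0\in A(y,x)+G(y)\}.$$
We state the upper bound first, and then the two lower bounds.

**Theorem 8.** *Assume $(\mathcal H0)$–$(\mathcal H3)$, and suppose that $\Omega(t)=o(t)$ as $t\to0$. For every sufficiently small $r>0$ there are $\delta,C>0$ with the following property. For each $x_0\in\mathbb B_\delta(x^*)$, the iteration $x_{k+1}\in\Sigma_r(x_k)$ can be continued indefinitely, whatever choices are made. Every resulting sequence converges to some $\hat x\in S$, and*
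$$d(x_{k+1})\le C\,\Omega(d(x_k)).$$
*In particular, if $\omega(t)=t^\theta$ with $\sqrt2-1<\theta\le1$, then*
$$d(x_{k+1})\le C\,d(x_k)^{\theta(2+\theta)},\qquad\|x_k-\hat x\|\le C\,d(x_k)^\theta.$$
*For $\theta=1$ the convergence to $\hat x$ is Q-cubic.*

**Theorem 9.** *Let $\omega$ be any modulus and let $B>0$. There exist $r\in(0,1)$ and $f:\mathbb R^{21}\to\mathbb R^{21}$, satisfying $(\mathcal H0)$–$(\mathcal H3)$ with $G=\{0\}$ and $x^*=0$, such that*
$$d(y)\ge B\,\Omega(d(x))\qquad\text{for all }x\in\mathbb B_r(0)\text{ and all }y\in\Sigma_r(x). \tag{3.1}$$
*In particular, take $B=2$ and $\omega(t)=t^\theta$ with $0<\theta\le\sqrt2-1$. Then every step within $\mathbb B_r(0)$ at least doubles the distance to $S$. Hence no sequence satisfying (1.2) with $x_0\notin S$ stays in this ball.*

**Theorem 10.** *Let $0<\theta<1$ and $p=\theta(2+\theta)$. There exist $r>0$ and a function $\phi:\mathbb R^2\to\mathbb R$ with a local minimum at $x^*=0$ such that $f=\nabla\phi$ and $G=\{0\}$ satisfy $(\mathcal H0)$–$(\mathcal H3)$ with $\omega(t)=t^\theta$, and the following holds.*

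(a) *If $p>1$, there is a sequence $x_k\to0$ outside $S$ with $\Sigma_r(x_k)=\{x_{k+1}\}$, $d(x_{k+1})\asymp d(x_k)^p$ and $|x_{k+1}|\asymp|x_k|^p$.*

(b) *If $p\le1$, every neighborhood of $0$ contains distinct points $x,x'\notin S$ with $\Sigma_r(x)=\{x'\}$ and $\Sigma_r(x')=\{x\}$.*

*In both cases $\Sigma_r$ is constant near each of these points, so the behavior occurs for open sets of starting points.*

Theorem 8 rests on a one-step estimate, which is valid for every modulus.

**Proposition 11.** *Assume $(\mathcal H0)$–$(\mathcal H3)$. For every sufficiently small $r>0$ there are $\delta,C>0$ such that, for $x\in\mathbb B_\delta(x^*)$, the set $\Sigma_r(x)$ is nonempty and each of its points $y$ satisfies*
$$\|y-x\|\le C\omega(d(x)),\qquad d(y)\le C\,\Omega(d(x)).$$

**Proof of Proposition 11.** Choose $\bar x=\xi(\bar s+\gamma(\bar s))\in S$ with $\rho:=\|x-\bar x\|\le2d(x)$. For small $s\in N$ put $h=s-\bar s$ and $\hat z=s+\tau(q_{\bar x},s)$. Since $\|\xi(\hat z)-\bar x\|\le C\|h\|$, Lemma 2 gives
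$$\|\Phi(q_x,\hat z)-\Phi(q_{\bar x},\hat z)\|\le C\omega(\rho)(\rho+\|h\|)^2.$$
By (2.4) and the local Lipschitz continuity of $\Phi$,
$$\|\tau(q_x,s)-\tau(q_{\bar x},s)\|+\|g(q_x,s)-g(q_{\bar x},s)\|\le C\omega(\rho)(\rho+\|h\|)^2. \tag{3.2}$$

By Lemma 6(c), $\|T(h)\|\ge\kappa\|h\|^3$ for some $\kappa>0$. Use (2.5) with $\varepsilon=\kappa/2$. For $s$ in a fixed neighborhood of $0$, we obtain
$$\|g(q_x,s)-T(h)\|\le\tfrac\kappa2\|h\|^3+C\omega(\rho)(\rho+\|h\|)^2.$$
Since $\rho\le\omega(\rho)$, there is $C_1\ge1$, independent of $x$, such that on this neighborhood
$$\|g(q_x,s)-T(h)\|<\|T(h)\|\qquad\text{whenever }\|h\|>C_1\omega(\rho). \tag{3.3}$$
Thus every zero of $g(q_x,\cdot)$ in the neighborhood has $\|h\|\le C_1\omega(\rho)$. Such a zero exists. If $\rho=0$, take $h=0$. If $\rho>0$, apply Lemma 1 to the odd map $T$ on the ball $\|h\|\le2C_1\omega(\rho)$.

Each zero gives a point $z=s+\tau(q_x,s)$ and a solution $y=\xi(z)$ of the subproblem. By (3.2), $\|y-x\|\le C\omega(\rho)$, so $y\in\Sigma_r(x)$ when $\delta$ is small. Conversely, let $r$ and $\delta$ be small and let $y\in\Sigma_r(x)$. Then $(y,-A(y,x))\in\operatorname{gph}G$ is close to $(x^*,-f(x^*))$, so $y$ arises from one of these zeros.

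Finally, $F(z)=f(y)-A(y,x)$. By (2.4) and Lemma 2,
$$d(y)\le C\|F(z)\|\le C\|y-x\|^2\omega(\|y-x\|)\le C\,\Omega(d(x)).\qquad ⊠$$

**Proof of Theorem 8.** We use the standard summation argument, as in [9]. For small $t$ we have $C\Omega(t)\le t/2$ and $\omega(t)^3\le\Omega(t)\le t$. As long as the iterates remain in a fixed small ball about $x^*$, Proposition 11 gives
$$d(x_{k+1})\le d(x_k)/2,\qquad \|x_{k+1}-x_k\|\le C\,d(x_k)^{1/3}.$$
The total length of the steps is then at most $Cd(x_0)^{1/3}$. If $x_0$ is close enough to $x^*$, induction shows that the iterates never leave the ball. They form a Cauchy sequence, whose limit $\hat x$ lies in the closed set $S$.

For $\omega(t)=t^\theta$, summing $\|x_{j+1}-x_j\|\le Cd(x_j)^\theta$ over $j\ge k$ gives the bound on $\|x_k-\hat x\|$. For $\theta=1$ it follows that $\|x_{k+1}-\hat x\|\le Cd(x_k)^3\le C\|x_k-\hat x\|^3$. ⊠

**Proof of Theorem 9.** The construction has two parts. Lemma 5 forces a step along $S$ of length at least a multiple of $\omega(d(x))$. Lemma 4 ensures that no such step lands unusually close to $S$.

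*Step 1: the equation.* Write $x=(s,a,b)\in\mathbb R^4\times\mathbb R\times\mathbb R^{16}$. With $\Gamma$ from Lemma 4, put
$$w(x)=\big(a-|s|^2,\ b-\Gamma(s)\big)\in\mathbb R^{17}.$$
Let $\chi$ be a smooth function that equals $1$ on $[0.9,2.1]$ and is supported in $[0.8,2.4]$. Take $v_1,v_2$ from Lemma 5 with $n=4$. Define $U:\mathbb R^4\times\mathbb R^{17}\to\mathbb R^4$ by its four components
$$U_{i\nu}(s,w)=\sum_{\substack{k\ge0\\ k\equiv\nu\ (\mathrm{mod}\ 2)}}\omega(2^{-k})\,4^{-k}\,\chi(2^k|w|)\,v_i(2^ks),\qquad i=1,2,\quad\nu=0,1.$$
The terms of each sum have disjoint supports, and $|w|\asymp2^{-k}$ on the support of the $k$-th term. So Lemma 3 applies to $U$ with $D=\{w=0\}$.

Put $u(x)=U(s,w(x))$. For a constant $\Lambda\ge8$, set
$$f(x)=\big((a-|s|^2)\,s+\Lambda u(x),\ w(x)\big).$$

*Step 2: the assumptions.* Lemmas 3 and 4 and the chain rule give $(\mathcal H1)$. The zero set of $f$ is the four-dimensional graph $S=\{w(x)=0\}$. The derivative $\nabla f(0)=(0,\nabla w(0))$ has rank $17$, which gives $(\mathcal H2)$.

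The map $u$ and its first two derivatives vanish at $0$, so
$$A(x,0)=\big(as,\ a-|s|^2,\ b-A_\Gamma(s,0)\big).$$
Let $|x|\le1$ and $\varepsilon=|A(x,0)|$. Then $|s|^3\le2\varepsilon$ and $|a|+|b|\le C(|s|+\varepsilon)$. This gives $(\mathcal H3)$.

Fix $r\le\frac12$ such that $|w|\le1$ on $\mathbb B_r(0)$. On this ball,
$$d(x)\le|w(x)|\le C\,d(x). \tag{3.4}$$
Neither $r$ nor this constant depends on $\Lambda$.

*Step 3: every step is long.* Let $x=(s,a,b)\in\mathbb B_r(0)\setminus S$, and let $y=(s+h,a',b')\in\Sigma_r(x)$. The last $17$ equations of $A(y,x)=0$ say that
$$a'=|s+h|^2,\qquad b'=A_\Gamma(s+h,s). \tag{3.5}$$
The cubic polynomial $(a-|s|^2)s$ therefore vanishes at $y$. The third-order term of its expansion at $x$ is $-|h|^2h$, so its second-degree Taylor polynomial takes the value $|h|^2h$ at $y$. The first four equations thus become
$$|h|^2h+\Lambda A_u(y,x)=0. \tag{3.6}$$

Choose $\ell=2^{-k}$, $k\geq0$, with $\ell\le|w(x)|<2\ell$, and let $\nu$ be the parity of $k$. Let $i$ be the index given by Lemma 5 at the point $s/\ell$. Near $x$, the component $u_{i\nu}$ coincides with $\omega(\ell)\ell^2v_i(\cdot/\ell)$, a function of the first four variables only. By (3.6),
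$$|h|^3\ge\Lambda A_{u_{i\nu}}(y,x)\ge\tfrac\Lambda4\,\omega(\ell)(\ell^2+|h|^2).$$
Hence $h\ne0$, and
$$|h|\ge\tfrac\Lambda4\omega(\ell)\ge\tfrac\Lambda8\omega(d(x)).$$

*Step 4: conclusion.* By (3.4), (3.5) and Lemma 4,
$$d(y)\ge c\,|\Gamma(s+h)-A_\Gamma(s+h,s)|\ge c\,|h|^2\omega(|h|)\ge c\,(\Lambda/8)^2\,\Omega(d(x)),$$
with $c$ independent of $\Lambda$. A large $\Lambda$ gives (3.1), which is trivial for $x\in S$. If $\omega(t)=t^\theta$ with $\theta\le\sqrt2-1$, then $\Omega(t)=t^{\theta(2+\theta)}\ge t$ on $[0,1]$. This proves the last assertion. ⊠

**Proof of Theorem 10.** We first fix a curve of minimizers. We then prescribe an orbit by changing the function on small discs that miss the curve.

*Step 1: the base function.* Let $\gamma(s)=s^2+|s|^{2+\theta}$. Let $\zeta$ be smooth and compactly supported, with $\zeta=1$ on $[-1,1]$. Put
$$\phi_0(s,t)=\tfrac12t^2-ts^2+\tfrac12\gamma(s)^2-t|s|^{2+\theta}\zeta(t/s),$$
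where the last term is zero for $s=0$. That term is positively homogeneous of degree $3+\theta$ and smooth off the origin. The other terms are $C^4$. So, near $0$, the derivative $\nabla^3\phi_0$ is $\theta$-Hölder, and $\|\nabla^4\phi_0(x)\|\le C|x|^{\theta-1}$ for $x\ne0$.

For $|t|\le|s|$ we have $\phi_0=\frac12(t-\gamma(s))^2$. For $|t|>|s|$ we have $\phi_0=\frac12t^2+O(|t|^3)$ and $\partial_t\phi_0=t+O(t^2)$. Hence, near $0$, the critical points of $\phi_0$ are minimizers and form the graph of $\gamma$.

By Remark 7, $\nabla\phi_0$ satisfies $(\mathcal H0)$–$(\mathcal H3)$, and (2.8) gives $T(h)=-2h^3$. Apply the reduction of Section 2 to $\nabla\phi_0$. Fix $r$ so small that it is valid on $\mathbb B_r(0)$, with $\varepsilon=\frac12$ in (2.5).

For small $\sigma$, let $\pi_\sigma$ be the cubic Taylor polynomial of $\phi_0$ at $(\sigma,\gamma(\sigma))$. Write $\tau_\sigma=\tau(\nabla\pi_\sigma,\cdot)$ and $g_\sigma=g(\nabla\pi_\sigma,\cdot)$.

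*Step 2: the orbit.* We choose abscissas $\sigma$, each with a successor $\sigma^+$ and a predecessor $\sigma^-$. The index $k$ runs over the integers $k\ge k_0$, with $k_0$ large.

- If $p>1$, take $\sigma=2^{-p^k}$, $\sigma^+=\sigma^p$ and $\sigma^-=\sigma^{1/p}$.
- If $p\le1$, take $\sigma=\pm2^{-k}$ and $\sigma^+=\sigma^-=-\sigma$.

Put $x(\sigma)=(\sigma,\tau_{\sigma^-}(\sigma))$ and $\rho_\sigma=\tau_{\sigma^-}(\sigma)-\gamma(\sigma)$. By (2.6), and because $\theta<1$,
$$\rho_\sigma=|\sigma^-|^{2+\theta}\big(\Delta(\sigma/\sigma^-)+o(1)\big),$$
where
$$\Delta(z)=1+(2+\theta)(z-1)+\tfrac12(2+\theta)(1+\theta)(z-1)^2-|z|^{2+\theta}.$$
The ratio $\sigma/\sigma^-$ tends to $0$ in the first case and equals $-1$ in the second. Since $\Delta(0)=\theta(1+\theta)/2>0$ and $\Delta(-1)=2p>0$, we get $\rho_\sigma\asymp|\sigma^-|^{2+\theta}$. In both cases it follows that
$$\rho_\sigma=o(|\sigma|),\qquad|\sigma^+-\sigma|\le2|\sigma|\le C\rho_\sigma^\theta. \tag{3.7}$$
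The discs $D_\sigma=\mathbb B_{\rho_\sigma/4}(x(\sigma))$ are therefore pairwise disjoint and lie in $\mathbb B_r(0)\cap\{|t|<|s|\}$. On $D_\sigma$, the distance to the graph of $\gamma$ is comparable to $\rho_\sigma$.

*Step 3: the perturbation.* Define
$$\lambda_\sigma=-\frac{g_\sigma(\sigma^+)}{(\sigma^+-\sigma)^2+\rho_\sigma^2},\qquad \tilde\pi_\sigma=\pi_\sigma+\lambda_\sigma\Big(\tfrac13(s-\sigma)^3+\rho_\sigma^2(s-\sigma)\Big).$$
By (2.5) and (3.7), $|\lambda_\sigma|\le C\rho_\sigma^\theta$. Together with Step 1, this gives
$$\|\nabla^j(\tilde\pi_\sigma-\phi_0)\|\le C\rho_\sigma^{3+\theta-j}\quad\text{on }D_\sigma,\qquad0\le j\le4. \tag{3.8}$$
Let $\vartheta$ be smooth, supported in $\mathbb B_{1/4}(0)$ and equal to $1$ near $0$. Set
$$\phi(x)=\phi_0(x)+\sum_\sigma\vartheta\Big(\frac{x-x(\sigma)}{\rho_\sigma}\Big)\,(\tilde\pi_\sigma-\phi_0)(x).$$

By (3.8), Lemma 3 applies to $\nabla(\phi-\phi_0)$, with $D$ the graph of $\gamma$. So $f=\nabla\phi$ satisfies $(\mathcal H1)$ and has the same quadratic model at $0$ as $\nabla\phi_0$. On $D_\sigma$ we have $\phi_0\ge c\rho_\sigma^2$ and $\partial_t\phi_0\ge c\rho_\sigma$. For large $k_0$, the perturbation therefore creates neither negative values nor critical points. Thus $0$ remains a local minimizer, and $(\mathcal H2)$ and $(\mathcal H3)$ still hold.

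*Step 4: the iteration.* Near $x(\sigma)$, the function $\phi$ is the cubic polynomial $\tilde\pi_\sigma$. For $x$ in this neighborhood, the subproblem is $\nabla\tilde\pi_\sigma(y)=0$. For $y=(s,t)\in\mathbb B_r(0)$ and $h=s-\sigma$, it is equivalent to
$$t=\tau_\sigma(s),\qquad-\frac{g_\sigma(s)}{h^2+\rho_\sigma^2}=\lambda_\sigma.$$
By (2.5), the derivative of the left side of the second equation has numerator
$$-g_\sigma'(s)(h^2+\rho_\sigma^2)+2h\,g_\sigma(s)\ \ge\ \tfrac{11}2h^2(h^2+\rho_\sigma^2)-5h^4,$$
which is positive for $h\ne0$. So $s=\sigma^+$ is the only solution, and $\Sigma_r(x)=\{x(\sigma^+)\}$.

This proves (b). If $p>1$, then $|x(\sigma)|\asymp\sigma$ and $d(x(\sigma))\asymp\rho_\sigma\asymp\sigma^{1/\theta}$. Since $\sigma^+=\sigma^p$, part (a) follows. ⊠

**Remark 12.** Newton's method has no counterpart of Theorem 8. The polynomial map
$$f(s,a,b)=\big((a-s^2)s+b^2,\ a-s^2,\ b\big),$$
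with $G=\{0\}$, satisfies $(\mathcal H0)$–$(\mathcal H3)$ at $0$, by the computation in Step 2 of the proof of Theorem 9. So (1.2) converges cubically from every nearby point. At $(s,s^2,b)$ with $b\ne0$, however, the last two Newton equations reduce the first one to $-b^2=0$. No Newton step exists there.

**Remark 13.** Assumption $(\mathcal H3)$ cannot be omitted, even for the convex–concave saddle point problems discussed in [2]. Take $\mathcal L(t,s)=t^2/2+st^4$ on $\mathbb R\times\mathbb R_+$. Then $f=(t+4st^3,-t^4)$, and $G$ is the normal cone to $\mathbb R\times\mathbb R_+$. Assumptions $(\mathcal H0)$–$(\mathcal H2)$ hold at $(0,1)$.

From a point with $t\ne0$, a step $h$ in the variable $t$ gives $-t^2(t^2+4th+6h^2)<0$ as the second component of $A$. Normal vectors to $\mathbb R_+$ are nonpositive, so the subproblem has no solution.

**Remark 14.** Theorems 9 and 10 are lower bounds for the iteration (1.2), and not for arbitrary algorithms. In the example of Theorem 9, for instance, deleting the first four equations leaves $S$ unchanged and restores Aubin continuity. We do not claim that the dimension $21$ is minimal.
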